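\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{Identification with Two-Sided Measurement Error:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short, self-contained proof of the identification theorem of Callaway, Li, Murtazashvili, and Tsyawo (2021). The theorem says that if an outcome and a treatment each follow a linear quantile regression (QR) model and each is observed once with classical measurement error, then their joint distribution and copula given covariates are identified. The existing proof quotes a theorem of Hausman, Liu, Luo, and Palmer (2021) for the hard step, which is to recover the error distributions. We obtain these directly. As one covariate varies, the observed variable follows a regression with a random intercept and a random slope, and the measurement error is the intercept minus its conditional mean given the slope. The proof uses only the exponential series, conditional expectations, and the uniqueness theorem for characteristic functions. It also needs fewer assumptions: the errors need not have densities, moments beyond the first, or non-vanishing characteristic functions.
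\end{abstract}

\section{Introduction}

Many questions in economics concern the joint distribution of two variables, neither of which is observed accurately. Studies of intergenerational mobility, for example, aim to relate the permanent incomes of parents and children, but often have only one year of income for each. Transition matrices, rank-rank correlations, and poverty rates by parental income are nonlinear features of the joint distribution, so the usual corrections for linear regression do not apply to them.

Callaway, Li, Murtazashvili, and Tsyawo (2021, Theorem 1), henceforth CLMT, show that a single measurement of each variable is enough when the errors are classical and both latent variables follow linear QR models. Their argument has two parts. The first recovers the QR coefficients and the error distributions, and it consists of a citation to Hausman, Liu, Luo, and Palmer (2021, Theorem 1), henceforth HLLP. The second divides the characteristic function of the data by those of the errors. Nearly all of the difficulty is in the first part.

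We prove the whole result, including the part that CLMT cite, in about a page. The idea is to find the error distribution without first finding the QR coefficients. Write the observed outcome as $Y=X'\beta(V)+U$, where $V$ is the latent rank and $U$ is the error. Start at a covariate value $x_0$ and increase its first coordinate by $r$. The outcome is then distributed as
\[
  W+rA, \qquad \text{where } W=x_0'\beta(V)+U \text{ and } A=\beta_1(V).
\]
This is a regression with a random intercept and a random slope, and a standard argument of a few lines gives the joint distribution of $(W,A)$. The slope contains no measurement error, and it reveals $V$ because $\beta_1$ is strictly monotone. Since $U$ has mean zero and is independent of $V$,
\begin{equation}\label{eqn:residual}
  U=W-\E[W\mid A].
\end{equation}
The distribution of the error can therefore be read off from that of $(W,A)$. A single deconvolution then gives the joint distribution of the two latent variables, and the marginals, the copula, and the QR coefficients follow from it.

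\subsubsection*{Related Work}

Apart from CLMT, the closest work is HLLP. The model for a single mismeasured variable is theirs, as is the insight that a continuous covariate with a strictly monotone coefficient identifies it. Their proof, like ours, expands a conditional characteristic function in powers of that covariate. It then matches all moments of two candidate slope functions, deduces that these agree up to the reflection $\tau\mapsto1-\tau$, uses completeness of the powers of the slope function to match the other coefficients, and disposes of the reflected case.\footnote{This outline of the HLLP argument is from memory and is given only for comparison. None of our proofs relies on it.} Su (2026, Theorem 2.1) extends their result to an endogenous regressor, again by matching polynomial coefficients, and assumes errors with a density, exponential tails, and a non-vanishing characteristic function. In our proof, identity \eqref{eqn:residual} takes the place of the moment problem, the completeness argument, and the case distinction. This is our contribution, and we are not aware of an earlier use of the identity in this model.

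The other two ingredients are known, and we prove what we need of each. Identification of random coefficient distributions from regressors with limited variation is studied by Beran and Millar (1994) and Masten (2018, Lemma 2). Our first step is a special case of the argument of Gaillac and Gautier (2021, Section 3.3), who leave the intercept unrestricted and who also note that QR is a random coefficients model. Our last step is the division used by CLMT, carried out only near the origin. That this suffices for a bounded signal is familiar in deconvolution; see Meister (2007). Finally, Gassiat, Le Corff, and Leh\'ericy (2022) recover a light-tailed multivariate signal, up to translation, from data with unknown noise and no covariates. They require dependence between the components of the signal, whereas here the outcome and the treatment may be conditionally independent.

\subsubsection*{Organization of the paper}

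Section \ref{sec:parameters} sets out the notation and the objects to be recovered. Section \ref{sec:id} states the assumptions and results, and Section \ref{sec:conc} concludes. The proofs are in Appendix \ref{app:proofs}, and the one lemma they use is in Appendix \ref{app:lemma}.

\section{Parameters of Interest}\label{sec:parameters}

\subsubsection*{Notation}

We keep the notation of CLMT. The latent outcome and treatment are $Y^*$ and $T^*$, and their measurements are $Y$ and $T$. The covariate vector $X\in\R^K$ is observed exactly and has support $\mathcal X$. We write $e_1$ for the first standard basis vector of $\R^K$ and $\phi_Z$ for the characteristic function of a random vector $Z$. An object is \emph{identified} if it is the same in any two models that satisfy the assumptions and produce the same distribution of $(Y,T,X)$. For distributions conditional on $X=x$, this is required for almost every $x$ under the law of $X$.

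\bigskip

The targets are the conditional joint distribution $\F_{Y^*T^*\mid X}$ and the conditional copula $C_{Y^*T^*\mid X}$. The latter is the distribution function, given $X$, of the pair of ranks
\[
  \big(\F_{Y^*\mid X}(Y^*\mid X),\ \F_{T^*\mid X}(T^*\mid X)\big).
\]
Since $X$ is observed, $\F_{Y^*T^*\mid X}$ determines the law of $(Y^*,T^*,X)$. It thus determines the distributional effects that CLMT study, such as the distribution of $Y^*$ given $(T^*,X)$, transition matrices, upward mobility, and the rank-rank correlation.

\section{Identification}\label{sec:id}

We begin with the relation between the observed and the latent variables.

\begin{assumption}[Measurement Error]\label{ass:me}
(i) $Y=Y^*+U_{Y^*}$ and $T=T^*+U_{T^*}$. (ii) The pair $(U_{Y^*},U_{T^*})$ is independent of $(Y^*,T^*,X)$. (iii) $U_{Y^*}$ is independent of $U_{T^*}$.
\end{assumption}

This is the classical measurement error condition imposed in Assumption 1 of CLMT.

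\subsection{Identifying Parameters of Interest}

Two further assumptions make it possible to separate the latent variables from the errors.

\begin{assumption}[Quantile Regression]\label{ass:qr}
For $j\in\{Y^*,T^*\}$, the conditional quantile function of $j$ is $Q_{j\mid X}(\tau\mid x)=x'\beta_j(\tau)$, and $j=X'\beta_j(V_j)$, where $V_j$ is uniform on $[0,1]$ given $X$.
\end{assumption}

\begin{assumption}[Coefficients, Covariates, and Errors]\label{ass:add}
For $j\in\{Y^*,T^*\}$:

(i) The function $\beta_j:[0,1]\to\R^K$ is measurable and bounded.

(ii) For some covariate, labeled $X_1$, the coefficient $\beta_{j1}$ is strictly monotone, and the distribution of $X_1$ given the other covariates $X_{-1}$ is continuous, with a positive density on a nonempty open set.

(iii) $U_j$ is integrable and $\E[U_j]=0$.
\end{assumption}

Assumption \ref{ass:qr} is Assumption 2 of CLMT. It allows the dependence between $V_{Y^*}$ and $V_{T^*}$ to vary freely with $X$. Assumption \ref{ass:add} is their Assumption 3 with several requirements removed (see Remark \ref{rem:weaker}). The covariate labeled $X_1$ may differ between the two equations, and the researcher need not know which one it is (see Remark \ref{rem:label}).

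The first result recovers the error distributions by means of identity \eqref{eqn:residual}.

\begin{proposition}\label{prop:errors}
Under Assumptions \ref{ass:me}--\ref{ass:add}, the distributions of $U_{Y^*}$ and $U_{T^*}$ are identified.
\end{proposition}

Removing the errors from the data then gives the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:me}--\ref{ass:add}, $\F_{Y^*T^*\mid X}$ and $C_{Y^*T^*\mid X}$ are identified.
\end{theorem}

The QR coefficients, with which the earlier argument starts, now come last.

\begin{corollary}\label{cor:beta}
If Assumptions \ref{ass:me}--\ref{ass:add} hold and $\E[XX']$ is nonsingular, then $\beta_{Y^*}(\tau)$ and $\beta_{T^*}(\tau)$ are identified for every $\tau\in(0,1)$.
\end{corollary}

Appendix \ref{app:proofs} proves all three statements. Theorem \ref{thm:main} contains Theorem 1 of CLMT. Proposition \ref{prop:errors} and Corollary \ref{cor:beta} together contain their Proposition 1, the result taken from HLLP, because their continuity assumption determines $\beta_j$ at $\tau=0$ and $\tau=1$.

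\begin{remark}\label{rem:weaker}
Theorem 1 of CLMT also assumes that $\beta_j$ is twice continuously differentiable and that $\E[XX']$ is nonsingular. It further requires each error to have a continuously differentiable density, moments satisfying $\E|U_j|^k<k!\,C^k$ for all $k$, and a characteristic function without zeros. Theorem \ref{thm:main} uses none of these conditions. It covers, for instance, uniform errors, Student $t$ errors with more than one degree of freedom, and errors with an atom at zero, which arise when some respondents report accurately.
\end{remark}

\begin{remark}\label{rem:label}
Assumption \ref{ass:add}(ii) can be read as naming a particular covariate or as asserting only that a suitable one exists. Under the second reading, two competing models might satisfy it with different covariates. The results hold under both readings; the few extra lines needed for the second are at the end of Appendix \ref{app:proofs}.
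\end{remark}

\section{Conclusion}\label{sec:conc}

In a linear QR model with a mismeasured outcome, the error enters the random intercept and leaves the random slope untouched. A strictly monotone slope reveals the latent rank, so the error is the part of the intercept that the slope does not predict. This observation gives a short proof of the identification theorem of CLMT under weaker conditions. Our argument concerns identification only. It extrapolates a power series and is not meant as an estimator, and we have not revisited the estimation and inference results in that paper.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}
\item Beran, R. and P. W. Millar (1994). ``Minimum distance estimation in random coefficient regression models.'' \emph{Annals of Statistics} 22, 1976--1992.
\item Callaway, B., T. Li, I. Murtazashvili, and E. S. Tsyawo (2021). ``Distributional effects with two-sided measurement error: An application to intergenerational income mobility.'' arXiv:2107.09235. Numbering refers to the version of June 2026.
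\item Gaillac, C. and E. Gautier (2021). ``Nonparametric classes for identification in random coefficients models when regressors have limited variation.'' arXiv:2105.11720.
\item Gassiat, \'E., S. Le Corff, and L. Leh\'ericy (2022). ``Deconvolution with unknown noise distribution is possible for multivariate signals.'' \emph{Annals of Statistics} 50, 303--323.
\item Hausman, J., H. Liu, Y. Luo, and C. Palmer (2021). ``Errors in the dependent variable of quantile regression models.'' \emph{Econometrica} 89, 849--873.
\item Masten, M. A. (2018). ``Random coefficients on endogenous variables in simultaneous equations models.'' \emph{Review of Economic Studies} 85, 1193--1250.
\item Meister, A. (2007). ``Deconvolving compactly supported densities.'' \emph{Mathematical Methods of Statistics} 16, 63--76.
\item Su, X. (2026). ``Endogenous quantile regression with measurement error in dependent variable.'' arXiv:2605.20601.
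\end{list}}

\appendix
\renewcommand{\theequation}{A\arabic{equation}}\setcounter{equation}{0}

\section{Proofs of Results in Section \ref{sec:id}}\label{app:proofs}

We use Lemma \ref{lem:series}, proved in Appendix \ref{app:lemma}, and the fact that a probability distribution on $\R^d$ is determined by its characteristic function.

\subsubsection*{Proof of Proposition \ref{prop:errors}}

\begin{proof}
We treat the outcome; the argument for the treatment is the same. Write $\beta=\beta_{Y^*}$. Let $V$ and $U$ be independent, with $V$ uniform on $[0,1]$ and $U$ distributed as $U_{Y^*}$. By Assumptions \ref{ass:me} and \ref{ass:qr},
\begin{equation}\label{eqn:cf}
  \E\big[e^{isY}\mid X=x\big]=\E\big[e^{is(x'\beta(V)+U)}\big].
\end{equation}
The right side is continuous in $x$, so it is identified at every $x\in\mathcal X$. By Assumption \ref{ass:add}(ii), $\mathcal X$ contains a segment $\{x_0+re_1:|r|<\varepsilon\}$ with $\varepsilon>0$.\footnote{For almost every $z$, the closed set $\{x_1:(x_1,z)\in\mathcal X\}$ has probability one given $X_{-1}=z$. It therefore contains any open set on which the conditional density is positive.} Put
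\[
  W=x_0'\beta(V)+U \qquad\text{and}\qquad A=\beta_1(V).
\]

\emph{Step 1: the distribution of $(W,A)$ is identified.} Fix $s$. At $x=x_0+re_1$, the right side of \eqref{eqn:cf} equals
\[
  \E\big[e^{i(sW+rsA)}\big]=\phi_{(W,A)}(s,rs).
\]
This function of $r$ is identified for $|r|<\varepsilon$. Since $sA$ is bounded, Lemma \ref{lem:series} shows that it is identified for all real $r$. Hence $\phi_{(W,A)}(s,t)$ is identified whenever $s\neq0$, and by continuity for all $(s,t)$.

\emph{Step 2: the error is a residual.} Because $\beta_1$ is strictly monotone, $A$ and $V$ generate the same $\sigma$-field. Because $U$ has mean zero and is independent of $V$,
\[
  W-\E[W\mid A]=W-\E[W\mid V]=W-x_0'\beta(V)=U.
\]
The distribution of the left side depends only on the distribution of $(W,A)$, which Step 1 identifies.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
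Let $\phi_x$ and $\phi_x^*$ be the characteristic functions of the conditional laws of $(Y,T)$ and $(Y^*,T^*)$ given $X=x$. For all $x$ outside one null set, the second law has bounded support by Assumptions \ref{ass:qr} and \ref{ass:add}(i), and Assumption \ref{ass:me} gives
\[
  \phi_x(rs,rt)=\phi_x^*(rs,rt)\,\phi_{U_{Y^*}}(rs)\,\phi_{U_{T^*}}(rt)
  \qquad\text{for all } r,s,t\in\R.
\]
Fix $(s,t)$. The last two factors are identified by Proposition \ref{prop:errors}. They are nonzero for $r$ near zero, since they are continuous and equal one at $r=0$. Dividing by them identifies
\[
  \phi_x^*(rs,rt)=\E\big[e^{ir(sY^*+tT^*)}\mid X=x\big]
\]
for $r$ near zero, and Lemma \ref{lem:series} extends this to $r=1$. Thus $\phi_x^*$ is identified, and so is $\F_{Y^*T^*\mid X}$. The joint distribution determines its marginals and hence the distribution of the ranks, which is $C_{Y^*T^*\mid X}$.\footnote{The conditional marginals are continuous for almost every $x$, so this is also the unique copula in Sklar's representation. Indeed, an atom at covariate value $x$ forces $x'\beta_j(\tau)=x'\beta_j(\tau')$ for some rationals $\tau<\tau'$. Since $\beta_{j1}(\tau)\neq\beta_{j1}(\tau')$, for each $x_{-1}$ this happens for only countably many $x_1$, and these have conditional probability zero.}
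\end{proof}

\subsubsection*{Proof of Corollary \ref{cor:beta}}

\begin{proof}
By Theorem \ref{thm:main}, two observationally equivalent models have the same conditional quantiles. The difference $d$ between their values of $\beta_j(\tau)$ therefore satisfies $X'd=0$ almost surely. Then $\E[XX']d=0$, so $d=0$.
\end{proof}

\subsubsection*{Proof of the claim in Remark \ref{rem:label}}

\begin{proof}
Only Proposition \ref{prop:errors} is affected. Take two observationally equivalent models, mark the second with tildes, and let $X_1$ be a covariate that satisfies Assumption \ref{ass:add}(ii) in the first. Step 1 does not use monotonicity, so $(W,A)$ and $(\tilde W,\tilde A)$ have the same distribution. By Step 2 for the first model, $U$ is distributed as
\[
  \tilde W-\E[\tilde W\mid\tilde A]=\tilde U+D,
  \qquad D=x_0'\tilde\beta(\tilde V)-\E\big[x_0'\tilde\beta(\tilde V)\mid\tilde A\big].
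\]
Here $D$ is bounded, has mean zero, and is independent of $\tilde U$. Thus $|\phi_U|=|\phi_{\tilde U}||\phi_D|\le|\phi_{\tilde U}|$. Exchanging the models gives the reverse inequality, so $|\phi_D|=1$ near zero. As $|\phi_D(s)|^2=1-s^2\E[D^2]+o(s^2)$, it follows that $D=0$ almost surely. Hence $U$ and $\tilde U$ have the same distribution.
\end{proof}

\section{Supporting Lemma}\label{app:lemma}

\begin{lemma}\label{lem:series}
Let $Z$ and $B$ be real random variables with $B$ bounded, and let $g(r)=\E[e^{i(Z+rB)}]$. Then $g(r)=\sum_{k\ge0}g^{(k)}(0)\,r^k/k!$ for every $r\in\R$. In particular, the values of $g$ on any neighborhood of zero determine $g$ on $\R$.
\end{lemma}

\begin{proof}
If $|B|\le M$, the partial sums of $e^{iZ}\sum_k(irB)^k/k!$ are bounded in modulus by $e^{|r|M}$. Dominated convergence gives $g(r)=\sum_k\E[e^{iZ}(iB)^k]\,r^k/k!$ for every $r$. A power series that converges everywhere is the Taylor series of its sum at zero.
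\end{proof}

\end{document}
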